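# Branches of Nonzero Lagrange Multipliers in Successive Continuation: A Proof by Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the results of Li and Dankowicz that allow a continuation-based search for constrained optima to start from zero Lagrange multipliers. The adjoint equation is solved explicitly for the multipliers before any constraint is imposed. What remains is a perturbation of the primal problem and at most one scalar equation. One application of the implicit function theorem then produces the branch of nonzero multipliers at a fold, at an isolated initial point, and at an active constraint. The argument holds in Banach spaces, identifies all nearby solutions, and makes the genericity conditions explicit.

**Key words.** constrained optimization, successive continuation, complementarity conditions, branch points, reduced gradient

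**AMS subject classifications.** 49K27, 49M05, 90C33, 47J07

## 1. Introduction

A nonlinear solver for the necessary conditions of a constrained optimization problem requires an initial guess for the Lagrange multipliers. Kernévez and Doedel [6] avoided this requirement by treating the multiplier $\eta_1$ of the objective as an unknown. The adjoint conditions are then homogeneous, so continuation may start with all multipliers equal to zero. At a fold of the objective, one switches to a second branch and follows it toward $\eta_1=1$. The technique is developed further in [7, 3, 2].

Li and Dankowicz [8] extended it to inequality constraints by relaxing the complementarity conditions. Their main theoretical result, stated as four lemmas and two corollaries in [8, Appendix A], describes the solution branches through a point with zero multipliers. The difficulty is that the multipliers of violated inequalities enter the primal equations, which in turn determine those multipliers.

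The proof in [8] freezes these multipliers on a small sphere, solves the primal equations, and uses Fredholm theory to obtain a second value of the multipliers from the adjoint equation. It then asserts that the two values can be matched, and that the matches form a curve as the radius varies. This construction is used three times, and its last two steps are only sketched. We know of no other proof for the inequality-constrained problem.

The purpose of this paper is to remove the matching problem by solving the equations in the opposite order. Near the initial point, the adjoint equation expresses the multipliers as $\eta_1$ times a known function of the primal variable. After substitution, the coupling carries a factor $\eta_1$ and disappears from the Jacobian that must be inverted. The only theorems used are the open mapping theorem and the implicit function theorem.

The ingredients are classical. Our splitting of the derivative of the objective is that of the reduced gradient method [1]. Dividing out a trivial branch before applying the implicit function theorem is the device of Crandall and Rabinowitz [4], although their theorem is not needed. Paths of stationary points and their singularities are studied in [5, 9]. The substitution itself is carried out by hand for a planar example in [8, Section 3]. Our contribution is to show that it proves all the general statements at once.

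Section 2 fixes notation and section 3 illustrates the idea. Section 4 states the theorem and relates its hypotheses to those of [8]. Section 5 concludes, and Appendix A contains the proof.

## 2. Problem statement

Let $U$ and $Y$ be real Banach spaces. Let $\Phi:U\to Y$, $\Psi:U\to\mathbb R^l$, and $G:U\to\mathbb R^q$ be $C^1$ near a root $u_0$ of $\Phi$. The objective is $\Psi_1$ and the constraints are $\Phi=0$ and $G\le0$. Denote by $\mathbb P$, $\mathbb Z$, and $\mathbb A$ the sets of indices $i$ for which $G_i(u_0)$ is positive, negative, and zero, respectively.

The Fischer–Burmeister function
$$\chi(a,b)=\sqrt{a^2+b^2}-a-b$$
is smooth away from the origin, and vanishes exactly when $a,b\ge0$ and $ab=0$. Let $K$ apply $\chi$ componentwise, and put $\kappa_0=K(0,-G(u_0))$.

Partition $\{2,\dots,l\}$ into sets $\mathbb I$ and $\mathbb J$, and fix $\mu_{\mathbb I}=\Psi_{\mathbb I}(u_0)$ and $\nu_{\mathbb J}=0$. The restricted continuation problem of [8] is
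$$
F_{\rm rest}(\xi):=\begin{pmatrix}\Phi(u)\\ \Psi(u)-\mu\\ D\Phi(u)^*\lambda+D\Psi(u)^*\eta+DG(u)^*\sigma\\ \eta-\nu\\ K(\sigma,-G(u))-\kappa_0\end{pmatrix}=0 . \tag{2.1}
$$
Its unknown is $\xi=(u,\lambda,\eta,\sigma,\mu_1,\mu_{\mathbb J},\nu_1,\nu_{\mathbb I})$, with multipliers $\lambda\in Y^*$, $\eta\in\mathbb R^l$, and $\sigma\in\mathbb R^q$. Let $\xi_0$ be the root with $u=u_0$ and zero multipliers.

The reduced function, with values in $W:=Y\times\mathbb R^{|\mathbb I|}\times\mathbb R^{|\mathbb P|}$, is
$$
F_{\rm red}(u):=\begin{pmatrix}\Phi(u)\\ \Psi_{\mathbb I}(u)-\Psi_{\mathbb I}(u_0)\\ K(0,-G_{\mathbb P}(u))-\kappa_{0,\mathbb P}\end{pmatrix}. \tag{2.2}
$$
Near $u_0$, its last block equals $2G_{\mathbb P}(u)-2G_{\mathbb P}(u_0)$. As in [8], we assume that $T:=DF_{\rm red}(u_0)$ is onto, and that it is either bijective or has a one-dimensional nullspace $\mathbb Rv$.

In the second case, every $a\in U^*$ satisfies
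$$
av\neq0\iff (T,a):U\to W\times\mathbb R\text{ is invertible}\iff a\notin\operatorname{range}T^*. \tag{2.3}
$$
Indeed, the fibers of $T$ are lines parallel to $v$. If $av\ne0$, then $a$ takes each value once on each fiber. If $av=0$, then $a$ factors through $T$. The inverse and the factor, respectively, are bounded by the open mapping theorem. The last condition in (2.3) is what [8] calls linear independence of $T^*$.

In this case, the roots of $F_{\rm red}$ near $u_0$ form a curve $\gamma(s)$, as smooth as the data, with $\gamma(0)=u_0$ and $\gamma'(0)=v$. We write $\varphi(s):=\Psi_1(\gamma(s))$. The points $\xi$ with $u=\gamma(s)$, $\mu=\Psi(u)$, $\nu=0$, and zero multipliers form the *primary branch*. By an *$\eta_1$-branch* we mean a $C^1$ curve through $\xi_0$ parameterized by $\eta_1$ in an open interval about $0$.

## 3. Motivating example

Following [8, Section 3], let $u=(x,y)$, $Y=\{0\}$, $l=1$, and
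$$\Psi_1=(x-2)^2+2(y-1)^2,\qquad G_1=x+4y-3,\qquad G_2=y-x.$$
At $u_0=(19/9,11/9)$ we have $\mathbb P=\{1\}$, $\mathbb Z=\{2\}$, and $F_{\rm red}=2(x+4y-7)$. At every nearby point, whether or not it satisfies the constraints,
$$D\Psi_1=z\,DF_{\rm red}+g\,dy,\qquad z=x-2,\quad g=4(y-2x+3).$$
Since $\sigma_2=0$, the adjoint equation reads $\sigma_1=-2\eta_1z$ and $\eta_1g=0$. Thus (2.1) becomes
$$\chi(-2\eta_1z,-G_1)-8=0,\qquad \eta_1g=0.$$

The factor $\eta_1=0$ gives the primary branch. The factor $g=0$ gives a system which, at $\eta_1=0$, describes the transversal intersection of the lines $F_{\rm red}=0$ and $g=0$. This intersection persists for small $\eta_1$ and traces out the secondary branch. The general proof is the same computation.

## 4. Successive continuation

The following theorem describes the branches available at $\xi_0$. We call a property *generic* if, for fixed constraints, it holds on an open dense subset of the objectives $\Psi_1$ that satisfy the first-order hypotheses of the case in question. The topology is that of the $C^2$ norm on a small ball about $u_0$.

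**Theorem 1.** *In the setting of section 2, the following holds.*

**(i)** *Suppose that $\mathbb A=\emptyset$, $\ker T=\mathbb Rv$, and $\varphi'(0)\ne0$. Then $DF_{\rm rest}(\xi_0)$ is onto with one-dimensional nullspace, and the roots of $F_{\rm rest}$ near $\xi_0$ form the primary branch.*

*For the remaining statements, let $\Phi$, $\Psi$, and $G$ be $C^2$.*

**(ii)** *Suppose that $\mathbb A=\emptyset$, $\ker T=\mathbb Rv$, and $\varphi'(0)=0$. Generically, $\varphi''(0)\neq0$. Whenever this holds, $\xi_0$ is a branch point: the nearby roots form the primary branch and one $\eta_1$-branch, which cross at $\xi_0$ with independent tangents.*

**(iii)** *Suppose that $\mathbb A=\emptyset$ and $T$ is bijective. Then the roots near $\xi_0$ form an $\eta_1$-branch.*

**(iv)** *Suppose that $\mathbb A=\{k\}$, $\ker T=\mathbb Rv$, $\varphi'(0)\ne0$, and $DG_k(u_0)v\ne0$. Replace the $k$th complementarity condition by $G_k(u)=0$. Then the solutions near $\xi_0$ form an $\eta_1$-branch, on which $\sigma_k\ne0$ for $\eta_1\ne0$.*

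**(v)** *In (ii)–(iv), let $z_0\in W^*$ be the unique solution of $D\Psi_1(u_0)=T^*z_0$, taken modulo $DG_k(u_0)$ in (iv). Along the $\eta_1$-branch,*
$$(\lambda,\eta_{\mathbb I},\tfrac12\sigma_{\mathbb P})=-\eta_1z_0+o(\eta_1). \tag{4.1}$$
*Generically, $\lambda$ (if $Y\neq\{0\}$) and every component of $\eta_{\mathbb I}$ and $\sigma_{\mathbb P}$ vary and are nonzero for small $\eta_1\ne0$. The variable $u$ is constant along the branch if and only if $z_{0,\mathbb P}=0$. In particular, it is constant if $\mathbb P=\emptyset$.*

In the numbering of [8], part (i) is Lemma A.1 and Corollary A.2. Parts (ii), (iii), and (iv), together with (v), give Lemmas A.3, A.5, and A.6. The last assertion of (v) is Corollary A.4.

The theorem spells out three requirements that [8] leaves unspecified or tacit. The examples below, which play no part in the proof, show that none of them can be dropped. In each, $Y=\{0\}$, $l=1$, $u_0=0$, and $G_1=1+x$. Near the origin, the condition $\chi(\sigma_1,-G_1)=2$ is then equivalent to $\sigma_1=2x/(1-x)$.

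- *Nondegeneracy.* The condition $\varphi''(0)\ne0$ gives a meaning to "generically" in [8, Lemma A.3]. For $\Psi_1=-x+x^2y+y^3/3$ on $\mathbb R^2$, the adjoint equations are $\sigma_1=\eta_1(1-2xy)$ and $\eta_1(x^2+y^2)=0$. If $\eta_1\ne0$, then $x=y=0$, and hence $\eta_1=\sigma_1=0$. So there is no secondary branch.

- *Variation of the multipliers.* In [8, Lemmas A.5 and A.6], the assertions about $\sigma_{\mathbb P}$ carry no qualifier, but they hold only generically. Take $\Psi_1=x^2$ on $\mathbb R$ in (iii), or $\Psi_1=x^2+y$ and $G_2=y$ on $\mathbb R^2$ in (iv). In both cases $\sigma_1\equiv0$ on the branch.

- *Smoothness.* Only $C^1$ data are declared in [8], although $F_{\rm rest}$ already contains first derivatives. This is not enough for (ii)–(iv). Let $p(x)=1+x\sin(x^{-2})$ with $p(0)=1$, and let $\psi$ be a $C^1$ function with $\psi'(x)=-2/((1-x)p(x))$ near $0$. For $\Psi_1=\psi$ on $\mathbb R$, the roots satisfy
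$$\eta_1=x+x^2\sin(x^{-2}).$$
This function is not monotone on any neighborhood of $0$, so not even a continuous branch through $\xi_0$ is parameterized by $\eta_1$. The same obstruction occurs in (iv) for $\Psi_1=\psi(x)+y$ and $G_2=y$. It occurs in (ii) whenever $\Psi_1=a+b\psi(x)+y^2$ near the origin, with $b\neq0$. By cutting off near the origin, one sees that these last objectives are $C^1$-dense among those with $\varphi'(0)=0$.

## 5. Conclusions

Solving the adjoint equation first reduces the three branch constructions of [8] to one implicit equation in $u$. This removes the Fredholm theory, the families of perturbed constraint manifolds, and the matching of multipliers. Local uniqueness, differentiability in $\eta_1$, and an exact criterion for variation of $u$ follow from the same equation.

Like the results of [8], the theorem is local. It does not assert that a branch reaches $\eta_1=1$, or that later stages of continuation reach their targets.

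## Appendix A. Essential lemma and proof of the theorem

Choose a functional $\ell_u\in U^*$ with $\ell_{u_0}v=1$ as follows. In cases (i) and (ii), take it independent of $u$. In case (iv), take $\ell_u=DG_k(u)$ and scale $v$ accordingly. In case (iii), omit $\ell_u$ and set $g=0$ below.

The operator $(DF_{\rm red}(u),\ell_u)$ is invertible at $u_0$, by (2.3) or by hypothesis, and hence for all nearby $u$. Inverting its adjoint gives unique $z(u)\in W^*$ and $g(u)\in\mathbb R$ with
$$D\Psi_1(u)=DF_{\rm red}(u)^*z(u)+g(u)\,\ell_u. \tag{A.1}$$
Since operator inversion is smooth, $z$ and $g$ are continuous, and they are $C^1$ for $C^2$ data. Outside case (iii), applying (A.1) to $\gamma'(s)$ gives $\varphi'(s)=g(\gamma(s))\,\ell_{\gamma(s)}\gamma'(s)$. Hence
$$g(u_0)=\varphi'(0),\qquad\text{and in case (ii)}\quad Dg(u_0)v=\varphi''(0). \tag{A.2}$$
In particular, $z(u_0)=z_0$ in cases (ii)–(iv).

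Write $t=\eta_1$ and $m=(\lambda,\eta_{\mathbb I},\frac12\sigma_{\mathbb P})$, and read $\sigma_k$ as $0$ outside case (iv). Define
$$
E(u,t):=\begin{pmatrix}\Phi(u)\\ \Psi_{\mathbb I}(u)-\Psi_{\mathbb I}(u_0)\\ K\big(-2t\,z_{\mathbb P}(u),-G_{\mathbb P}(u)\big)-\kappa_{0,\mathbb P}\end{pmatrix},
\qquad\text{so that}\quad E(u,0)=F_{\rm red}(u).
$$

**Lemma 2.** *For $u$ near $u_0$, the system (2.1), without its $k$th complementarity condition in case (iv), is equivalent to*
$$E(u,t)=0,\qquad \sigma_k+t\,g(u)=0, \tag{A.3}$$
*together with the explicit formulas*
$$m=-t\,z(u),\qquad \eta_{\mathbb J}=0,\qquad\sigma_{\mathbb Z}=0,\qquad \mu=\Psi(u),\qquad\nu=\eta. \tag{A.4}$$

*Proof.* The second and fourth rows of (2.1) say that $\mu=\Psi(u)$ and $\nu=\eta$, so $\eta_{\mathbb J}=0$. Since $G_{\mathbb Z}(u)<0$, the complementarity conditions indexed by $\mathbb Z$ say that $\sigma_{\mathbb Z}=0$. By (A.1), the adjoint row then equals
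$$DF_{\rm red}(u)^*\big(m+t\,z(u)\big)+\big(\sigma_k+t\,g(u)\big)\ell_u .$$
By invertibility of $(DF_{\rm red}(u),\ell_u)$, it vanishes exactly when both parentheses do. Substituting $\sigma_{\mathbb P}=-2t\,z_{\mathbb P}(u)$ in the remaining conditions gives $E(u,t)=0$. ∎

*Proof of Theorem 1.* By Lemma 2, every solution $\xi$ is an explicit continuous function of its coordinates $(u,t)$. It therefore suffices to work near $(u_0,0)$.

**The branches.** In cases (i) and (ii), the second equation of (A.3) is $t\,g(u)=0$, and the solutions with $t=0$ form the primary branch. In case (i) there are no others, because $g(u_0)\neq0$.

In cases (ii)–(iv), it remains to solve
$$E(u,t)=0,\qquad h(u)=0, \tag{A.5}$$
where $h=g$ in (ii), $h$ is absent in (iii), and $h=G_k$ in (iv). This system is $C^1$ and holds at $(u_0,0)$. Since $E(\cdot,0)=F_{\rm red}$, its derivative in $u$ at that point is $(T,Dh(u_0))$. This operator is invertible by the hypotheses, (2.3), and (A.2).

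By the implicit function theorem, the nearby solutions of (A.5) form a $C^1$ graph $u=u(t)$. Lemma 2 turns this graph into an $\eta_1$-branch. In (ii), its tangent is independent of that of the primary branch, on which $t\equiv0$. In (iv), $\sigma_k=-t\,g(u(t))$ is nonzero for small $t\ne0$, by (A.2).

**Variation along the branch.** The formula $m=-t\,z(u(t))$ gives (4.1). If $z_{0,\mathbb P}=0$, then $(u_0,t)$ solves (A.5) for every $t$, so $u(t)\equiv u_0$ by uniqueness. Otherwise, differentiating $E(u(t),t)=0$ and using $\partial_a\chi(0,b)=-1$ for $b\neq0$ gives $Tu'(0)=-(0,0,2z_{0,\mathbb P})\ne0$.

**Genericity.** Both $z_0$ and $\varphi''(0)$ depend continuously on $\Psi_1$. For $\zeta\in W^*$ and $c\in\mathbb R$, add to $\Psi_1$ the function
$$\langle\zeta,F_{\rm red}(u)\rangle+c\,\big(\ell_{u_0}(u-u_0)\big)^2,$$
omitting the second term in (iii). This preserves the first-order hypotheses, adds $\zeta$ to $z_0$, and adds $2c$ to $\varphi''(0)$. Hence $\varphi''(0)$, the $Y^*$-component of $z_0$ (if $Y\ne\{0\}$), and its finitely many scalar components are all nonzero on an open dense set. Together with (4.1), this proves the generic assertions.

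**The rank assertion in (i).** The adjoint row is linear in the multipliers, with coefficients continuous in $u$, and the multipliers vanish at $\xi_0$. This row is therefore Fréchet differentiable at $\xi_0$ even for $C^1$ data, with zero derivative in $u$. For any $r$, we solve $DF_{\rm rest}(\xi_0)\dot\xi=r$ by back substitution:

1. The rows $\eta_{\mathbb J}$ and $K_{\mathbb Z}$ determine $\dot\eta_{\mathbb J}$ and $\dot\sigma_{\mathbb Z}$, since $D\chi(0,b)=(-1,0)$ for $b>0$.
2. The adjoint row prescribes $T^*\dot m+\dot t\,D\Psi_1(u_0)$. This determines $(\dot m,\dot t)$, since $(T,D\Psi_1(u_0))$ is invertible by (2.3).
3. The rows $\Phi$, $\Psi_{\mathbb I}$, and $K_{\mathbb P}$ prescribe $T\dot u$. This determines $\dot u$ up to a multiple of $v$.
4. The remaining rows determine the free components of $\dot\mu$ and $\dot\nu$.

Every step is solvable, and exactly one scalar is free. Thus $DF_{\rm rest}(\xi_0)$ is onto with one-dimensional nullspace. ∎

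Lemma 2 also yields the corner described at the end of [8, Appendix A]. In case (iv), the original complementarity condition requires $\sigma_k\ge0$, $G_k\le0$, and $\sigma_kG_k=0$, where $\sigma_k=-t\,g(u)$ and $g(u)\ne0$. The roots of the unmodified problem near $\xi_0$ therefore consist of exactly two half-curves: the part of the primary branch with $G_k\le0$, and the part of the $\eta_1$-branch with $\sigma_k\ge0$.

## References

[1] J. Abadie and J. Carpentier, *Generalization of the Wolfe reduced gradient method to the case of nonlinear constraints*, in Optimization, R. Fletcher, ed., Academic Press, 1969, pp. 37–47.

[2] Z. Ahsan, H. Dankowicz, M. Li, and J. Sieber, *Methods of continuation and their implementation in the COCO software platform with application to delay differential equations*, Nonlinear Dynamics, doi:10.1007/s11071-021-06841-1; arXiv:2104.12261.

[3] Z. Ahsan, H. Dankowicz, and J. Sieber, *Optimization along families of periodic and quasiperiodic orbits in dynamical systems with delay*, arXiv:1901.09121, 2019.

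[4] M. G. Crandall and P. H. Rabinowitz, *Bifurcation from simple eigenvalues*, J. Funct. Anal., 8 (1971), pp. 321–340.

[5] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, 1968.

[6] J. P. Kernévez and E. J. Doedel, *Optimization in bifurcation problems using a continuation method*, in Bifurcation: Analysis, Algorithms, Applications, Birkhäuser, 1987, pp. 153–160.

[7] M. Li and H. Dankowicz, *Staged construction of adjoints for constrained optimization of integro-differential boundary-value problems*, SIAM J. Appl. Dyn. Syst., 17 (2018), pp. 1117–1151.

[8] M. Li and H. Dankowicz, *Optimization with equality and inequality constraints using parameter continuation*, arXiv:1909.01422, 2019.

[9] A. B. Poore and C. A. Tiahrt, *Bifurcation problems in nonlinear parametric programming*, Math. Programming, 39 (1987), pp. 189–205.
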